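# Scores Are Not Sizes: The Storage Cost of Predicting the Unlearning Output Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, the output gap between gradient-difference unlearning and retraining has a closed form in terms of leverage matrices. These matrices are too large to store, and the per-example scores used in their place do not predict how large the gap is. We ask how much must be stored per training example to predict that size for a later request of $m$ deletions.

Let $\Lambda\ge1$ bound the normalized forget self-leverage, and let $\varepsilon$ be the relative accuracy. Once $\sqrt\Lambda\log(1/\varepsilon)$ exceeds an absolute constant, the answer for large $m$ is
$$m^{\,1-\Theta\left(1/(\sqrt{\Lambda}\,\log(1/\varepsilon))\right)}\quad\text{bits per example.}$$
The upper bound stores fitted values from refits on random labels and does not depend on the number of parameters. The lower bound holds for every data structure, even when the auditor also sees the trained model and the deleted examples. Predicting the gap vector itself takes $\widetilde\Theta(m)$ bits per example. The size of the gap is therefore polynomially cheaper than the gap, but no fixed number of scores determines it.

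## 1 Introduction

A provider who receives a deletion request would like to know whether approximate unlearning will land close to retraining. Such an audit is most useful when it does not revisit the retained data. It must then rely on a summary prepared before the request was known.

Zhao, Mohammadi Amiri and Magdon-Ismail [1] identify what this summary has to capture. They express the output gap of gradient difference (GradDiff) through the forget residual, the forget self-leverage $K_{ff}$ and the retain cross-leverage $K_{rf}$. At language-model scale they replace these matrices by per-example scores. They report that the scores rank examples but do not predict the magnitude of the gap, and they suggest audits based on sketches of $K_{ff}$.

This raises a question that is already open for least squares: *how long must a per-example score be to predict the size of the gap?* A constant number of random projections predicts the size of the first-order influence. Reconstructing the $m\times m$ leverage block suggests about $m$ numbers per example. We show that the answer is a power of $m$ strictly between these, with an exponent set by the self-leverage.

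The paper makes three contributions.

1. **A sublinear diagnostic.** Refits on random labels predict the total, forget and retain gap sizes from $m^{1-1/(8\Delta)}$ bits per example, where $\Delta=\sqrt\Lambda\ln(1/\varepsilon)$.
2. **A lower bound of the same form.** Every diagnostic needs $m^{1-72/\Delta}$ bits per example. The main step is a nearly quadratic one-way communication bound for products of orthogonal and sign matrices, with a signal that stays constant as the product lengthens.
3. **A separation of size from behavior.** Predicting the gap vector on the forget set needs $\Omega(m)$ bits per example, and $O(m\log m)$ suffice.

## 2 Related Work

### 2.1 Sketched influence and deletion

Random projection of parameters is the usual way to scale influence computations. Hu et al. [2] show that a sketch dimension proportional to the effective dimension of the curvature suffices, and that it is necessary for Gaussian oblivious sketches. Our sketch acts on labels, so its length depends only on $m$, $\Lambda$ and $\varepsilon$. Our lower bound allows arbitrary encodings.

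Gunn [3] predicts the effects of deletions from $\widetilde O(\varepsilon^{-2})$ stored models, assuming that the Taylor coefficients in the data weights decay in Frobenius norm. We show that the spectral stability condition of [1] permits no such request-independent overhead. Ticketed schemes [4] and memorization bounds [5] concern the memory needed to carry out a deletion. Our lower bound applies to reporting one approximate number about it.

### 2.2 Estimating a norm without the vector

Quadratic forms in a fixed positive semidefinite matrix have sketches of nearly linear size [6]. Here the request also selects the submatrix to be inverted.

The closest precedent for our exponent is due to Kong and Valiant [7]. They show that estimating unexplained variance in well-conditioned regression takes $d^{1-\Theta(1/\log(1/\varepsilon))}$ i.i.d. samples. Our upper bound follows their combination of polynomial approximation and unbiased product estimators, applied to Hutchinson's random probes [8]. A sample lower bound does not constrain an encoder that reads the whole dataset, so our converse needs a different argument.

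### 2.3 Matrix chains

Our hard problem is a relative of $k$-fold Forrelation [9]. The planted Gaussian chain and the use of matrices with small submatrices come from Tal [10]. The use of hypercontractivity against one-way messages follows Gavinsky et al. [11]. Aligning random vectors by sorting appears in Irani et al. [12], and our embedding in regression is a version of Kitaev's clock construction [13].

The lower bounds in [9–11], and those of Klauck and Lim [14] for one orthogonal matrix, are at most linear in the dimension. That would give only a constant per example. We need a nearly quadratic bound, against a party who holds the matrices.

## 3 Problem Setup

The data are $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. The trained model $\theta^\star$ minimizes
$$\mathcal L(\theta)=\tfrac1{2n}\|X\theta-y\|^2+\tfrac\lambda2\|\theta\|^2,\qquad H:=\tfrac1nX^\top X+\lambda I\succ0,\quad\lambda\ge0 .$$
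A request $F\subseteq[n]$ has data $(X_f,y_f)$ and forget loss $\mathcal F(\theta)=\frac1{2n}\|X_f\theta-y_f\|^2$. The retain objective $\mathcal R=\mathcal L-\mathcal F$ has Hessian $H_r$, and $K_{ff}=X_fH_r^{-1}X_f^\top$. Fix
$$\Lambda\ge1,\qquad 0<\varepsilon\le10^{-3},\qquad \rho\in\big[-1,\tfrac1{2\Lambda}\big]\setminus\{0\},\qquad \Delta:=\sqrt\Lambda\,\ln(1/\varepsilon).$$
A request is *admissible* if $|F|\le m$, $H_r\succ0$ and $\lambda_{\max}(K_{ff})/n\le\Lambda$. The stability fraction $\rho\lambda_{\max}(K_{ff})/n$ of [1] is then at most $1/2$.

**The gap.** Let $\theta_r^\star$ minimize $\mathcal R$, and let $\theta_\rho$ minimize $\mathcal R-\rho\mathcal F$. The output gap is $g=X(\theta_\rho-\theta_r^\star)$, with forget part $g_f$ and retain part $g_r$. Its three *sizes* are $\|g\|^2$, $\|g_f\|^2$ and $\|g_r\|^2$. Positive $\rho$ gives GradDiff. At $\rho=-1$ the model is unchanged, and $\|g\|^2$ is the unnormalized Cook's distance of the group $F$.

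**Diagnostics.** A diagnostic is an encoder and a decoder that share a free random seed. The encoder reads the dataset and stores $S$ bits. The decoder later receives these bits together with $F$, $X_f$, $y_f$ and $\theta^\star$.

The diagnostic is *$\varepsilon$-accurate* if, for each dataset and each admissible request, with probability at least $2/3$ it returns all three sizes to within $\varepsilon\Gamma$, where
$$\Gamma:=\|g\|^2+m^{-10}\rho^2\|X_f\theta^\star-y_f\|^2 .$$
The second term only accommodates finite precision. The diagnostic is *per-example* if it keeps one record per example and reads only the records in $F$. "Large $m$" means $m\ge m_0(\Lambda,\varepsilon)$.

## 4 Storage Analysis

### 4.1 Hat-matrix form of the gap

The leverage matrices depend on the request, so we first restate Theorem 2 of [1] using a matrix that does not. Let $P=\frac1nXH^{-1}X^\top$, so that $0\preceq P\preceq I$. Let $\Pi$ be the coordinate projector onto $F$, and let $e=\Pi(X\theta^\star-y)$.

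**Lemma 1 (Hat-matrix gap).** *A request with $|F|\le m$ is admissible if and only if $\|P_{FF}\|\le h:=\Lambda/(1+\Lambda)$. In that case*
$$g=\psi(P\Pi)\,Pe=P_{\cdot F}\,\psi(P_{FF})\,e_F,\qquad \psi(x):=\frac{\rho}{(1-x)(1-(1+\rho)x)} .$$

The proof is in Appendix A.1. The vector $Pe$ is the first-order influence, and $O(\varepsilon^{-2})$ random projections estimate its norm. All of the polynomial cost below comes from the inverse factors in $\psi$.

### 4.2 A diagnostic from random labels

For a random sign matrix $Y\in\{\pm1\}^{n\times k}$, the columns of $PY$ are the fitted values of $k$ refits on random labels. Each example stores its rows of $Y$ and $PY$.

**Theorem 1 (Sublinear diagnostic).** *For large $m$ and all $n,d,\lambda$, there is an $\varepsilon$-accurate per-example diagnostic with at most $m^{1-1/(8\Delta)}$ bits per example.*

The proof is in Appendix A.2. We replace $\psi$ by a polynomial of degree $O(\Delta)$ and use fresh labels for each multiplication by $P$. When $k\ll m$, the resulting vector can be mostly noise. That noise is spread over many directions, so the inner product of two independent copies still concentrates.

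### 4.3 No diagnostic does much better

**Theorem 2 (Storage lower bound).** *Suppose $\Delta\ge72$. For large $m$ and all $n\ge4m$, every $\varepsilon$-accurate diagnostic has*
$$S\ \ge\ n\,m^{1-72/\Delta}.$$
*The same bound holds for estimating any one of the three sizes to relative error $2\varepsilon$. The hard datasets have $d\le n/2$, and $\lambda$ may be zero or any sufficiently small positive number.*

The proof occupies Appendices A.3–A.6. We arrange examples along a path of length $\Theta(\Delta)$, with residuals at its two ends. The retained data determine orthogonal matrices on the edges, and the request inserts signs between them. The gap size reveals whether the resulting product carries one end residual onto the other. A short summary cannot tell such aligned requests from random ones.

All requests in the construction have the same per-example losses. They also share the diagonal and spectrum of $K_{ff}$ and, at $\lambda=0$, the singular values of $K_{rf}$. What is expensive to predict is the alignment of the residual with the leverage eigenvectors.

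### 4.4 Size versus behavior

**Theorem 3 (The gap vector).** *Suppose the decoder must instead return $\hat g_f$ with $\|\hat g_f-g_f\|\le\varepsilon\sqrt\Gamma$, with probability at least $2/3$. For large $m$ and $n\ge4m$, this requires $S=\Omega(nm)$. A per-example diagnostic achieves it with $O_{\Lambda,\varepsilon}(m\log m)$ bits per example.*

The proof is in Appendix A.7. No method that first reconstructs $g_f$ accurately, for instance from an estimate of $K_{ff}$, can attain Theorem 1.

## 5 Limitations and Discussion

The bounds determine the distance of the exponent from one only up to an absolute constant factor. They are asymptotic in $m$, and the thresholds $m_0$ in our proofs are very large. We report no experiments.

Theorem 2 is a worst-case statement. It shows that a guarantee for short scores needs assumptions beyond stability, but it does not explain the correlations observed in [1]. Theorem 1 covers training outputs under squared loss, for requests chosen independently of the seed. We do not treat nonlinear models or the parameter-dependent weights of NPO.

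## 6 Conclusion

Forget self-leverage limits the forget weight that GradDiff can use. It also sets the cost of knowing in advance how far GradDiff will land from retraining. For $m$ deletions that cost is $m^{1-\Theta(1/\Delta)}$ bits per example, and refitting on random labels attains it.

## A Proofs and Detailed Derivations

### A.1 Proof of Lemma 1

Conjugating $H_r=H-\frac1nX_f^\top X_f$ by $H^{-1/2}$ shows that $H_r\succ0$ exactly when $\|P_{FF}\|<1$. The Woodbury identity then gives $K_{ff}/n=P_{FF}(I-P_{FF})^{-1}$, which proves the first claim.

For $\gamma\in\{1,1+\rho\}$ we have
$$0\le\gamma\le\tfrac32,\qquad 1-\gamma h\ge\tfrac1{4\Lambda}.\tag{1}$$
Hence $\mathcal L-\gamma\mathcal F$ is strictly convex. Its minimizer satisfies $H(\theta-\theta^\star)=\frac\gamma nX^\top\Pi(X\theta-y)$. Thus $z=X(\theta-\theta^\star)$ solves $z=\gamma P(e+\Pi z)$, so $z=\gamma(I-\gamma P\Pi)^{-1}Pe$. Subtracting the case $\gamma=1$ from the case $\gamma=1+\rho$ gives the first formula. The second follows from $(P\Pi)P_{\cdot F}=P_{\cdot F}P_{FF}$. ∎

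### A.2 Proof of Theorem 1

Implicit constants depend only on $\Lambda$ and $\varepsilon$. Write $g_0=Pe$. Since $\rho g_0=(I-P\Pi)(I-(1+\rho)P\Pi)g$,
$$|\rho|\,\|g_0\|\le5\|g\|.\tag{2}$$

**Polynomial approximation.** Let $t=\lceil\sqrt\Lambda\ln(60/\varepsilon)\rceil$. The rescaled Chebyshev polynomial $C_t$ of degree $t$ has $C_t(0)=1$ and $|C_t|\le2e^{-t/\sqrt\Lambda}$ on $[\frac1{4\Lambda},1]$. Put $R_\gamma(x)=\gamma x\,C_t(1-\gamma x)$. Then $1-\gamma x$ divides $1-R_\gamma(x)$, so
$$p:=\psi\,(1-R_1)(1-R_{1+\rho})=\sum_{j=0}^{2t}c_jx^j$$
is a polynomial with $\sum_j|c_j|=O(|\rho|)$.

By (1), the matrix $R_\gamma(P\Pi)=\gamma P\Pi\,C_t(I-\gamma\Pi P\Pi)$ has norm at most $3e^{-t/\sqrt\Lambda}\le\varepsilon/20$. Hence $\tilde g:=p(P\Pi)g_0$ satisfies $\|\tilde g-g\|\le\varepsilon\|g\|/9$. Each size of $\tilde g$ is therefore within $\varepsilon\|g\|^2/4$ of the corresponding size of $g$.

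**The estimator.** Draw independent uniform sign matrices $Y_0$ and $Y_j,Y_j'$ for $1\le j\le2t+1$, each of shape $n\times k$. Put $\Omega_j=Y_jY_j^\top/k$ and
$$v_0=e,\qquad u_j=Pv_j,\qquad v_{j+1}=\Pi\Omega_{j+1}u_j,\qquad \hat g=\sum_jc_ju_j,\qquad \hat g_f=\sum_jc_jv_{j+1}.$$
Define primed copies using the $Y_j'$. The decoder returns
$$Z=\hat g^\top\Omega_0\hat g',\qquad Z_f=\langle\hat g_f,\hat g_f'\rangle,\qquad Z_r=Z-Z_f .$$
Each $u_j$ enters only through a product $Y^\top u_j=(PY)^\top v_j$, and $v_j$ is supported on $F$. The records in $F$ therefore suffice. By independence, $\mathbb Eu_j=(P\Pi)^jg_0$ and $\mathbb Ev_{j+1}=\Pi\,\mathbb Eu_j$. So the outputs are unbiased for the sizes of $\tilde g$.

**Variance.** For a fixed vector $u$,
$$\operatorname{Cov}(\Omega u)=\tfrac1k\big(\|u\|^2I+uu^\top-2\operatorname{diag}(u_i^2)\big)\preceq\tfrac2k\|u\|^2I .$$
Let $\sigma_j=\|\operatorname{Cov}(v_j)\|$. The covariances of $v_j$ and $u_j$ have rank at most $m$ and norm at most $\sigma_j$. The law of total covariance gives $\sigma_{j+1}\le\sigma_j+\frac2k(\|g_0\|^2+m\sigma_j)$. Since $\sigma_0=0$,
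$$\|g_0\|^2+m\sigma_j\le\xi\|g_0\|^2\quad(j\le 2t+1),\qquad \xi:=(1+2m/k)^{2t+1}.\tag{3}$$

Two independent vectors with means $\mu,\mu'$ and covariances $C,C'$ have an inner product of variance $\mu^\top C'\mu+\mu'^\top C\mu'+\operatorname{tr}(CC')$. For $\langle u_i,u_j'\rangle$ and $\langle v_{i+1},v'_{j+1}\rangle$, this is at most $3\xi^2\|g_0\|^4/m$. Inserting $\Omega_0$ adds at most $\frac2k\mathbb E\|u_i\|^2\,\mathbb E\|u_j'\|^2\le2\xi^2\|g_0\|^4/k$.

Take $\delta=1/(4t+4)$ and $k=\lceil m^{1-\delta}\rceil$. Then $\xi^2/k=O(m^{(4t+3)\delta-1})=O(m^{-\delta})$. By (2), each output has standard deviation $o(\|g\|^2)$. Chebyshev's inequality bounds all three errors by $\varepsilon\|g\|^2/2$ with probability $1-o(1)$.

**Rounding.** Each entry of $PY$ has second moment at most one. With probability $1-o(1)$, all $O(m^2)$ entries read have magnitude at most $m^2$. Each output is $\rho^2\|e\|^2$ times a polynomial of degree $O(1)$ in these entries, whose absolute coefficients sum to at most $m^{O(1)}$. Clipping at $\pm m^2$ and keeping $O(\log m)$ bits therefore changes the output by at most $m^{-11}\rho^2\|e\|^2$.

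Each record has $O(m^{1-\delta}\log m)$ bits. Since $\varepsilon\le10^{-3}$, we have $4t+4\le6.4\Delta+8<8\Delta$, which completes the proof. ∎

### A.3 Matrix chains as deletion requests

**Lemma 2 (Embedding).** *Let $O_1,\dots,O_L\in O(w)$ and $a,a'\in\mathbb R^w$. There is a dataset with $\lambda=0$, $4(L+1)w$ examples and $2(L+1)w$ features with the following property. Each sequence of diagonal sign matrices $D_0,\dots,D_L$ determines a request of size $(L+1)w$ with $\|P_{FF}\|\le h$, such that:*

1. *$F$, $X_f$, $y_f$ and $\theta^\star$ do not depend on the $O_i$.*
2. *If $\|a\|=\|a'\|=1$, each size equals $c(1+\vartheta\Phi)$, where $\Phi=a'^\top D_LO_L\cdots D_1O_1D_0a$ and $c>0$.*
3. *If $L=1$ and $a'=0$, then $g_f=c\,(D_0a,\ \vartheta D_1O_1D_0a)$ with $c\neq0$.*
4. *$\rho^2\|e\|^2\le4\|g\|^2\le16\|g_f\|^2$.*

*In each case, $c$ and $\vartheta\in[e^{-3L/\sqrt\Lambda},1]$ depend only on $L,\Lambda,\rho$ and the quantity considered.*

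*Proof.* Index *candidate* examples by $(i,j,\sigma)\in\{0,\dots,L\}\times[w]\times\{\pm1\}$. Define a matrix $Q$ with one row per candidate and $L$ column blocks of width $w$. With $\mathbf e_j$ the standard basis, row $(i,j,\sigma)$ holds

- $\frac\sigma2\mathbf e_j^\top$ in block $i$, if $i\ge1$;
- $-\frac12(O_{i+1}\mathbf e_j)^\top$ in block $i+1$, if $i<L$.

Cross terms cancel on summing over $\sigma$, so $Q^\top Q=I$. Hence $\Sigma:=h(I-\frac12QQ^\top)$ has spectrum in $[h/2,h]$.

Let $\bar e$ equal $\sigma a_j$ at $(0,j,\sigma)$, equal $a_j'$ at $(L,j,\sigma)$, and vanish elsewhere. Then $Q^\top\bar e=0$.

Give the candidates the standard basis vectors as features and $-\bar e/(1-h)$ as labels. Add the rows of $(\Sigma^{-1}-I)^{1/2}$ as further examples with label zero. Then $X^\top X=\Sigma^{-1}$, and the candidate block of $P$ is $\Sigma$. Also $\theta^\star=-h\bar e/(1-h)$, so the candidates have residual $\bar e$.

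The request takes $(i,j,(D_i)_{jj})$ for all $i,j$. This proves part 1, and $e_F=(D_0a,0,\dots,0,a')$.

For $x=(x_0,\dots,x_L)$, block $i$ of $Q_F^\top x$ is $\frac12(D_ix_i-O_ix_{i-1})$. Make the orthogonal substitution $x_i=D_iO_i\cdots D_1O_1z_i$. Then $\|Q_F^\top x\|^2=\frac14\sum_i\|z_i-z_{i-1}\|^2$. In these coordinates,
$$P_{FF}=T\otimes I_w,\qquad T=h\big(I-\tfrac18\mathsf L\big),$$
where $\mathsf L$ is the Laplacian of the path on $\{0,\dots,L\}$. The two end blocks of $e_F$ now have inner product $\Phi$.

Since $P$ is a projector, Lemma 1 gives the three sizes as $e_F^\top\phi(P_{FF})e_F$, with
$$\phi(x)=x\psi(x)^2,\qquad x^2\psi(x)^2,\qquad x(1-x)\psi(x)^2$$
respectively. Also $g_f=\rho\,\phi(P_{FF})e_F$ with $\phi(x)=x\psi(x)/\rho$. By the symmetry of the path, parts 2 and 3 hold with $\vartheta=\phi(T)_{L0}/\phi(T)_{00}$. This is at most one because $\phi(T)\succ0$. Part 4 follows from $P_{FF}\succeq\frac14I$ and $|\psi|\ge|\rho|$ on $[0,h]$.

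It remains to bound $\vartheta$ from below. In all four cases $\phi_1(x)=(1-x)\phi(x)$ has nonnegative Taylor coefficients and radius of convergence above $h$. Since $T$ is entrywise nonnegative, so is $\phi_1(T)$.

Next, $I-T=\frac h8(\frac8\Lambda I+\mathsf L)$. Define $\omega>0$ by $2\cosh\omega-2=8/\Lambda$, so that $\omega\le3/\sqrt\Lambda$. Put $\chi_i=\cosh(\omega(i+\frac12))$. Solving the tridiagonal recurrence shows that $(I-T)^{-1}_{ij}$ is a positive constant times $\chi_{\min(i,j)}\chi_{L-\max(i,j)}$. Therefore, for every $j$,
$$\frac{(I-T)^{-1}_{Lj}}{(I-T)^{-1}_{0j}}=\frac{\chi_j}{\chi_{L-j}}\ge e^{-\omega L}.$$
Since $\phi(T)=(I-T)^{-1}\phi_1(T)$, we get $\vartheta\ge e^{-\omega L}$. ∎

### A.4 Planted chains

Fix $q\ge2$, a power of two $B\ge2$, and $\eta\in(0,1)$. Let $\ell=2q-1$ and $N=rB$, and let $G$ be the symmetric group on $B$ points. Split $\mathbb R^N$ into $r$ blocks, so that $G^r$ acts by block-diagonal permutation matrices.

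Let $\nu\in\mathbb R^B$ be the normalized vector of expected Gaussian order statistics. Its entries sum to zero. Put $\bar\nu=(\nu,\dots,\nu)/\sqrt r$. For $W_1,\dots,W_\ell\in O(N)$ and $\pi=(\pi_0,\dots,\pi_\ell)\in(G^r)^{2q}$, define
$$\Phi=\bar\nu^\top\pi_\ell W_\ell\,\pi_{\ell-1}\cdots W_1\pi_0\bar\nu.\tag{4}$$

**Conversion to signs.** Identify $[B]$ with $\mathbb F_2^{\log_2B}$, and index $\mathbb R^{rB^2}$ by triples $(u,x,z)$. For $\varpi\in G^r$, consider the permutation matrix
$$\mathsf A_\varpi:(u,x,z)\mapsto(u,x,z+\varpi_u(x)).$$
It equals $\mathsf HD\mathsf H$, where $\mathsf H$ is the Walsh–Hadamard transform in $z$ and $D=\operatorname{diag}((-1)^{z\cdot\varpi_u(x)})$. Apply $\mathsf A_\varpi$, swap the last two indices, and apply $\mathsf A_{\varpi^{-1}}$. This sends $(u,x,0)$ to $(u,\varpi_u(x),0)$.

Thus (4) is a chain as in Lemma 2, with
$$w=rB^2,\qquad L=4q-1,\qquad a=a'=\mathsf H(\bar\nu\otimes\mathbf e_0).$$
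Its orthogonal matrices depend only on the $W_i$, and its signs depend only on $\pi$.

**The planted law.** For $x\in\mathbb R^N$ with distinct entries, let $c(x)\in G^r$ be the element for which $c(x)^{-1}x$ is sorted within each block. Given $W$, take independent standard Gaussian vectors $x,x''$ and set $x'=\eta Wx+\sqrt{1-\eta^2}\,x''$. Let $\tau_W$ be the density of $(c(x),c(x'))$ relative to the uniform law. Both of its marginals are uniform.

A *planted* $\pi$ is generated in three steps.

1. Draw independent pairs $(\alpha_i,\beta_i)\sim\tau_{W_i}$ for $1\le i\le\ell$.
2. Independently keep each $G$-valued symbol with probability $\eta$, and otherwise resample it uniformly.
3. Output
$$\pi_0=\alpha_1,\qquad\pi_i=\alpha_{i+1}\beta_i^{-1}\ \ (0<i<\ell),\qquad\pi_\ell=\beta_\ell^{-1}.\tag{5}$$

**Lemma 3 (Constant signal).** *There are $B$ and $\eta$, depending only on $q$, such that for all $r$ and all $W_i$, a planted $\pi$ has $\Phi\ge\frac12$ with probability at least $0.99$. A uniform $\pi$ has $\mathbb E\Phi^2\le1/r$.*

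*Proof.* Sort two independent standard Gaussian vectors in $\mathbb R^B$. Their squared distance divided by $B$ is the squared 2-Wasserstein distance between their empirical measures, whose mean tends to zero as $B\to\infty$. So a sorted vector has total variance $o(B)$, and its mean has squared norm $B-o(B)$. Consequently
$$\delta_B^2:=\mathbb E\big\|x/\sqrt N-c(x)\bar\nu\big\|^2$$
does not depend on $r$ and tends to zero.

We also have $\mathbb E\|Wx-x'\|^2/N=2(1-\eta)$. Resampling moves each of $\alpha_i\bar\nu$ and $\beta_i\bar\nu$ by a mean squared distance of $2(1-\eta)$. Hence, after resampling,
$$\mathbb E\|\beta_i^{-1}W_i\alpha_i\bar\nu-\bar\nu\|\le2\delta_B+3\sqrt{2(1-\eta)} .$$
The matrix in (4) is the product of the orthogonal matrices $\beta_i^{-1}W_i\alpha_i$. Telescoping bounds $\mathbb E(1-\Phi)$ by $\ell$ times the right side. Choose $B$ and $\eta$ to make this at most $1/200$, and apply Markov's inequality.

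For uniform $\pi$, $\Phi$ is the inner product of $\pi_0\bar\nu$ with an independent unit vector. The blocks of $\pi_0\bar\nu$ are independent, centered and of norm $r^{-1/2}$, which gives the second claim. ∎

### A.5 Planted chains look uniform

The odd matrices will be secret, $W_{2i-1}=U_i$ for $1\le i\le q$. The even matrices will all equal a public matrix $V$.

**Proposition 1 (Indistinguishability).** *Fix $q,B,\eta$ and let $r\to\infty$. There is $V\in O(N)$ with the following property. Let $s\to\infty$ with $s=o\big((r/\ln r)^{2-2/q}\big)$, and let $\mu$ be any law on $O(N)^q$ whose density relative to Haar measure is at most $e^s$. Then the planted law, averaged over $U\sim\mu$, is within total variation $o(1)$ of uniform, uniformly in $\mu$.*

We use three standard facts. Norms on products of $G$ refer to the uniform probability measure.

**(F1)** [15, §8.3 and Theorem 10.21] A function on a product of copies of $G$ decomposes orthogonally as $\varphi=\sum_A\varphi^A$. The component of *type* $A$ depends only on the coordinates in $A$ and has mean zero in each of them. Resampling multiplies it by $\eta^{|A|}$. If $\varphi$ has only components with $|A|\le k$, then $\|\varphi\|_p\le(p|G|)^{k/2}\|\varphi\|_2$ for $p\ge2$.

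**(F2)** [16, Chapter 4] For jointly Gaussian standard vectors with cross-covariance $C$, conditional expectation preserves Hermite degree. On degree $j$ it acts as the symmetric power $\mathrm{Sym}^jC$.

**(F3)** For Haar $O\in O(N)$, an integer $p\ge1$ and $0<z<1$,
$$\mathbb E\det(I-zO)^{-p}\le(1-z^2)^{-p(p+1)/2}.$$
Indeed, by Molien's formula the left side is the Hilbert series of the invariant polynomials in $p$ vectors. These are generated by the $p(p+1)/2$ inner products [17].

*Proof of Proposition 1.*

**Step 1: the public matrix.** For $A,A'\subseteq[r]$, let $V_{A'A}$ be the corresponding block submatrix. For Haar $V$ and unit vectors $u,u'$, we have $\Pr(|u'^\top Vu|>z)\le2e^{-Nz^2/2}$.

For $|A|=|A'|=b$, take $\frac14$-nets of size at most $9^{bB}$ on the two unit spheres. The norm $\|V_{A'A}\|$ is at most twice the maximum over the nets. With $Nz^2=8b\ln r$, a union bound over the nets and at most $r^{2b}$ pairs of sets has failure probability at most $2r^{-b}$ for large $r$. Summing over $b$, we may fix $V$ such that
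$$\|V_{A'A}\|^2\le32\,b\ln r/r,\qquad b:=\max(|A|,|A'|).$$

If $\varphi$ has type $A$, every Hermite monomial of $\varphi(c(x))$ involves each block of $A$, so its degree is at least $|A|$. By (F2), unit functions of types $A$ and $A'$ have correlation at most $\|V_{A'A}\|^b$ under $\tau_V$. The component $\tau_V^{A,A'}$ is the kernel of this bilinear form, whose rank is at most $|G|^b$. Therefore
$$\|\tau_V^{A,A'}\|_2^2\le(b/R)^b,\qquad R:=\frac r{32|G|\ln r}.\tag{6}$$

**Step 2: total weight of the secret layers.** Let $f=\mathbb E_{U\sim\mu}\bigotimes_{i=1}^q\tau_{U_i}$. Before sorting, the pair $(x,x')$ has a density relative to two independent Gaussians. By (F2), the inner product of these densities for two matrices $W,W'$ is
$$\sum_j\eta^{2j}\operatorname{tr}\mathrm{Sym}^j(W^\top W')=\det(I-\eta^2W^\top W')^{-1}.$$
Passing to $(c(x),c(x'))$ takes a conditional expectation of the density, which cannot increase its norm. Jensen's inequality, the density bound and (F3) give
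$$\|f\|_2^2\le\mathbb E_{U,U'\sim\mu}\prod_i\det(I-\eta^2U_i^\top U_i')^{-1}\le\Big(e^s(1-\eta^4)^{-qp(p+1)/2}\Big)^{1/p}.$$
With $p=\lceil\sqrt s\rceil$, the right side is $e^\kappa$ for some $\kappa=\Theta(\sqrt s)$. Choose $K=O(\kappa)$ with $K\ge\kappa$ and $\eta^K\le e^{-\kappa}$.

**Step 3: only the smaller side of a secret layer is charged.** Prescribe positive support sizes on both sides of every secret layer. Let $k_i$ be the smaller size in layer $i$, and suppose $k=\sum_ik_i\le K$. We claim that the components of $f$ with these sizes have total squared norm at most
$$(C_0K/k)^k\le\prod_{i=1}^q(C_0K/k_i)^{k_i},\qquad C_0:=2e|G|.\tag{7}$$

In each layer choose a side with the larger prescribed size, and let $\iota$ collect the symbols on the chosen sides. Every $\tau_W$ has uniform marginals, so $\iota$ is uniform under $f$. Thus $f_\iota=f(\iota,\cdot)$ is a probability density for every $\iota$. By Parseval's identity in $\iota$, the weight to be bounded is at most $\mathbb E_\iota\|f_\iota^{=k}\|_2^2$, where $f_\iota^{=k}$ is the sum of the components of size $k$.

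Now take $p=2K/k\ge2$. Hölder's inequality, (F1) and interpolation between $L^1$ and $L^2$ give
$$\|f_\iota^{=k}\|_2^2\le(p|G|)^k\|f_\iota\|_{p/(p-1)}^2\le(p|G|)^k\big(\|f_\iota\|_2^2\big)^{2/p}.$$
By concavity, the average over $\iota$ is at most $(p|G|)^ke^{2\kappa/p}\le(ep|G|)^k$. This proves (7).

**Step 4: passing to the request.** Let $J=f\otimes\tau_V^{\otimes(q-1)}$ be the density of all symbols before resampling. Let $v$ be the density of $\pi$, and let $v_0$ be its density if resampling is omitted.

Take a function of $\pi$ of type $A=(A_0,\dots,A_\ell)$ and compose it with (5). The result has the same norm. It has type $\tilde A$, which places $A_{i-1}$ on $\alpha_i$ and $A_i$ on $\beta_i$, because $\alpha\beta^{-1}$ is uniform when either factor is uniform and the other is fixed. Testing against such functions yields
$$\|v_0^A\|_2\le\|J^{\tilde A}\|_2,\qquad \|v^A\|_2\le\eta^{|A|}\|v_0^A\|_2,\qquad |A|:=\sum_i|A_i|.\tag{8}$$

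Given the symbols of the public layers, (5) is a bijection from the secret symbols to $\pi$. By convexity, $\|v_0\|_2^2\le\|f\|_2^2\le e^\kappa$. So the components of $v$ with $|A|>K$ have total squared norm at most $\eta^{2K}e^\kappa\le e^{-\kappa}$.

**Step 5: low levels.** Let $0<|A|\le K$. If some $A_i$ is empty, some layer has exactly one empty side. Then $J^{\tilde A}=0$, because the marginals of every $\tau_W$ are uniform.

So fix positive sizes $s_i=|A_i|$, and put
$$k_i=\min(s_{2i-2},s_{2i-1})\quad(i\le q),\qquad b_i=\max(s_{2i-1},s_{2i})\quad(i<q).$$
Then $\max(k_i,k_{i+1})\le b_i\le K$. Choose $j$ minimizing $k_j$. Pair each $i<j$ with $b_i$ and each $i>j$ with $b_{i-1}$, which uses every $b_i$ once.

The function $x\mapsto(C_0K/x)^x$ increases on $(0,K]$. By (6) and (7), the sum of $\|J^{\tilde A}\|_2^2$ over sets of these sizes is at most
$$\prod_{i\le q}\Big(\frac{C_0K}{k_i}\Big)^{k_i}\prod_{i<q}\Big(\frac{b_i}R\Big)^{b_i}\le(C_0K)^{k_j}\prod_{i<q}\Big(\frac{C_0K}R\Big)^{b_i}\le\prod_{i<q}\zeta^{b_i},$$
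where $\zeta:=(C_0K)^{q/(q-1)}/R$. The last step uses $(q-1)k_j\le\sum_ib_i$. The hypothesis on $s$ gives $\zeta\to0$.

At most $2b$ pairs of positive sizes have maximum $b$. The sums over $s_0$ and $s_\ell$ converge because of the factor $\eta^{|A|}$ in (8). Altogether,
$$\|v-1\|_2^2\le e^{-\kappa}+(1-\eta^2)^{-2}\Big(\sum_{b\ge1}2b\,\zeta^b\Big)^{q-1}=o(1).$$
Total variation is at most $\frac12\|v-1\|_2$. ∎

### A.6 Proof of Theorem 2

**The datasets.** Let $q=\lfloor\Delta/24\rfloor\ge3$, so that $2/q\le64/\Delta$. Choose $B$ and $\eta$ by Lemma 3, and let $r=\lfloor m/(4qB^2)\rfloor$. Embed the chain (4) by Lemma 2, with Haar secrets $U=(U_1,\dots,U_q)$ and the matrix $V$ of Proposition 1.

This uses at most $4m$ examples, and its requests are admissible. Place $\lfloor n/(4m)\rfloor\ge n/(8m)$ independent copies on disjoint features, and pad with zero examples.

**The test.** Part 4 of Lemma 2 gives $\Gamma\le2\|g\|^2$. It therefore suffices to treat a decoder that estimates one size to relative error $2\varepsilon$. Since $L<\Delta/6$, we have $\vartheta\ge\sqrt\varepsilon$, and
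$$\frac{1+\vartheta/2}{1+\vartheta/4}\ge1+\frac{\sqrt\varepsilon}5>\frac{1+2\varepsilon}{1-2\varepsilon}.\tag{9}$$
A fixed threshold on a correct estimate thus separates $\Phi\ge\frac12$ from $\Phi\le\frac14$.

Given the data, both planted and uniform requests are independent of the seed. By Lemma 3, the test accepts planted requests with probability at least $0.66$. It accepts uniform requests with probability at most $\frac13+o(1)$.

**Information.** Let $M$ be the stored string together with the seed. The copies are independent, so the secret $U$ of some copy has mutual information
$$\mathcal I:=I(U;M)\le8Sm/n.\tag{10}$$
Make all requests in that copy. Suppose $S<nm^{1-72/\Delta}$, and put $s'=100(8m^{2-72/\Delta}+1)$. Then $s'=o\big((r/\ln r)^{2-2/q}\big)$.

Let $\varrho_M$ be the posterior density of $U$ relative to Haar measure. Since $x\ln x\ge-1$, we have $\mathbb E\max(0,\ln\varrho_M(U))\le\mathcal I+1$. By Markov's inequality, the posterior probability $\delta_M$ that $\varrho_M(U)>e^{s'}$ has mean at most $0.01$.

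When $\delta_M\le\frac12$, removing this event changes the posterior by $\delta_M$ in total variation and leaves a density at most $2e^{s'}$. Proposition 1 applies to that density. When $\delta_M>\frac12$, total variation is trivially at most $2\delta_M$.

So the laws of $(M,\pi)$ for planted and uniform $\pi$ differ by at most $0.02+o(1)$ in total variation. By part 1 of Lemma 2, everything the decoder sees is a function of $(M,\pi)$. This contradicts the two acceptance probabilities.

**Positive ridge.** For small $\lambda>0$, use the rows of $(\Sigma^{-1}-I-n\lambda I)^{1/2}$ in Lemma 2. The objectives and $g_f$ are unchanged. The other two sizes decrease by $n\lambda\|\theta_\rho-\theta_r^\star\|^2$, a relative change of $O(n\lambda\Lambda)$. The strict inequality in (9) absorbs this. ∎

### A.7 Proof of Theorem 3

**Upper bound.** Return $\hat g_f$ from Appendix A.2 with $k=Cm$. Its bias is at most $\varepsilon\|g\|/9$. By (2) and (3), its total variance is at most
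$$\Big(\sum_j|c_j|\Big)^2(\xi-1)\|g_0\|^2=O(\xi-1)\,\|g\|^2 .$$
Since $\xi\to1$ as $C\to\infty$, a large constant $C=C(\Lambda,\varepsilon)$ suffices by Markov's inequality. Rounding works as before.

**Lower bound.** Let $w$ be the largest power of two with $2w\le m$. Apply Lemma 2 with $L=1$, $a=\mathbf 1/\sqrt w$, $a'=0$, $D_1=I$, and $O_1=U$ Haar on $SO(w)$. Take independent copies as in Appendix A.6, and select one that satisfies (10).

Choose $w$ requests for which $D_0a$ runs through the Walsh–Hadamard basis $u_1,\dots,u_w$. For request $j$ we have $g_f=c(u_j,\vartheta Uu_j)$, with $\vartheta>1/21$ and $\sqrt\Gamma\le4|c|$. A successful answer therefore determines $Uu_j$ to within $84\varepsilon<0.1$.

Normalize this estimate to a unit vector $\hat u_j$. Then $\mathbb E\langle\hat u_j,Uu_j\rangle\ge\frac23(0.99)-\frac13>0.3$. The matrix $\hat U=\sum_j\hat u_ju_j^\top$ is a function of $M$, with $\|\hat U\|_F^2=w$ and $\mathbb E\langle\hat U,U\rangle\ge0.3w$.

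Concentration on $SO(w)$ [18, Chapter 5] gives $\ln\mathbb Ee^{\langle A,U\rangle}\le C_1\|A\|_F^2/w$ for every fixed matrix $A$, with $C_1$ absolute. The variational formula for relative entropy then yields $\mathcal I\ge0.3wz-C_1z^2$ for all $z>0$. Hence $\mathcal I=\Omega(m^2)$, and (10) gives $S=\Omega(nm)$. ∎
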